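# Transfer Learning for Covariance Matrix Estimation: The Exact Cost of Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source sample can greatly improve the estimation of a large bandable covariance matrix when the source population is close to the target. In practice, this closeness and the decay rates of the two covariance matrices are unknown. Cai and Kim found the minimax rate under the spectral norm. They also gave an adaptive estimator whose risk bound is polynomially slower in some regimes, and argued that this loss is unavoidable.

We show that the polynomial loss can be removed, and we determine the exact adaptive rate. With $n_t$ target observations out of $n$ in total, it is obtained from the minimax rate by replacing one occurrence of $\log d$ with $\log(dn/n_t)$. Moreover, every estimator is matched up to constants, on all models simultaneously, by a member of an explicit one-parameter family. We also find the minimax and adaptive rates under the matrix $\ell_1$-norm. There a polynomial cost does occur, and it requires the target decay rate to exceed twice the source decay rate.

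*MSC2020 subject classifications:* Primary 62H12; secondary 62C20.

*Keywords and phrases:* Adaptive estimation, bandable covariance matrix, constrained risk inequality, estimator selection, phase transition, transfer learning.

## 1. Introduction

Many multivariate procedures start from an estimated covariance matrix, and the sample covariance matrix is a poor choice when the dimension is large. If the variables are ordered, covariances often decay away from the diagonal. Bickel and Levina [3] studied this bandable structure. Cai, Zhang and Zhou [9] and Cai and Zhou [10] obtained its minimax rates under the spectral and matrix $\ell_1$-norms. Cai and Yuan [8] showed that the spectral rate can be attained without knowing the decay rate. For recent bandwidth selection rules, see Sun, Chen and Qiu [16] and Huang, Ing and Tsay [15].

*Transfer learning* offers a second remedy for a small sample, which is to borrow observations from a related population. Statistical theory is available for classification [7], nonparametric regression [6] and precision matrix estimation [18], among other problems. A recurring question is how much is lost when the similarity between the populations is unknown. Chakraborty and Maity [11] study this question for parametric models with several sources.

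Cai and Kim [5] brought the two subjects together, and theirs is the closest work to the present one. We adopt their model and determine its cost of adaptation up to constant factors.

### 1.1. Formulation of the problem

We observe two independent i.i.d. samples in $\mathbb R^d$. The target sample $X^{(t)}_1,\dots,X^{(t)}_{n_t}$ has covariance matrix $\Sigma^{(t)}$, and the source sample $X^{(s)}_1,\dots,X^{(s)}_{n_s}$ has covariance matrix $\Sigma^{(s)}$. Both means are unknown. Throughout, $n_t\ge4$, $n_s\ge0$, $d\ge2$ and $n:=n_t+n_s$. Let

$$\mathcal B_\alpha(M):=\Big\{\Sigma\succ0:\ \max_j\sum_{i:|i-j|>u}|\Sigma_{ij}|\le Mu^{-\alpha}\ \text{ for all }u>0\Big\}.$$

Fix $M_t,M_s,\rho>0$. For $\alpha_t,\alpha_s>0$ and $\delta\ge0$, the model $\mathcal P_{\alpha_t,\alpha_s,\delta}$ consists of the joint laws with the following properties.

- $\Sigma^{(t)}\in\mathcal B_{\alpha_t}(M_t)$ and $\Sigma^{(s)}\in\mathcal B_{\alpha_s}(M_s)$.
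- $\|\Sigma^{(t)}-\Sigma^{(s)}\|_1\le\delta$.
- $\mathbb E\exp\{(a^\top(X-\mathbb EX))^2/\rho^2\}\le2$ for every observation $X$ and unit vector $a$.

Here $\|\cdot\|_1$ is the largest absolute column sum, and $\|\cdot\|_2$ denotes the spectral norm. For $q\in\{1,2\}$, the maximal risk is

$$R_q(\widehat\Sigma)=R_q(\widehat\Sigma;\alpha_t,\alpha_s,\delta):=\sup_{\mathcal P_{\alpha_t,\alpha_s,\delta}}\mathbb E\|\widehat\Sigma-\Sigma^{(t)}\|_q^2 .$$

As in [5], an adaptive estimator may use an upper bound on $\rho$. It may not use $\alpha_t,\alpha_s,\delta,M_t$ or $M_s$.

### 1.2. Main results and our contribution

Put $\alpha_{\max}:=\alpha_t\vee\alpha_s$, $\alpha_{\min}:=\alpha_t\wedge\alpha_s$ and $L:=\log(ed)$. For a nondecreasing function $f$, write

$$\langle f\rangle_\alpha:=\max_{x\in[1,d]}\{f(x)\wedge x^{-2\alpha}\}.$$

With $w_2(x):=1$ and $w_1(x):=x$, define

$$V_{q,N}(x):=\frac{w_q(x)(x+L)}{N},\qquad r_{q,\alpha}(N):=\langle V_{q,N}\rangle_\alpha .$$

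These are the one-sample rates of [9, 10]:

$$r_{2,\alpha}(N)\asymp\Big(N^{-\frac{2\alpha}{2\alpha+1}}+\frac{\log d}N\Big)\wedge\frac dN\wedge1,\qquad
r_{1,\alpha}(N)\asymp\Big(N^{-\frac{\alpha}{\alpha+1}}+\Big(\frac{\log d}N\Big)^{\frac{2\alpha}{2\alpha+1}}\Big)\wedge\frac{d^2}N\wedge1 .$$

The minimax rate in the transfer problem is

$$\Phi_q:=r_{q,\alpha_{\max}}(n)+\big(r_{q,\alpha_t}(n_t)\wedge\delta^2\big). \tag{1}$$

For $q=2$ this is due to Cai and Kim [5], who left the case $q=1$ open. When $n_s>n_t$, the risk bound for their adaptive estimator [5, Theorem 3.2] adds to $\Phi_2$ the term

$$\Big\{\Big(n_t^{-\frac{2\alpha_{\min}}{2\alpha_{\min}+1}}\wedge\frac d{n_t}\Big)+\frac{\log n\,\log d}{n_t}\Big\}\wedge\delta^2 . \tag{2}$$

Our main result is that the adaptive rate under the spectral norm is

$$\Phi_2^*:=\Phi_2+(\Gamma_2\wedge\delta^2),\qquad \Gamma_2:=\frac{\log(n/n_t)}{n_t}\wedge1 . \tag{3}$$

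The slower decay rate $\alpha_{\min}$ disappears, and the product of logarithms becomes a sum. No relation among $n_t$, $n_s$ and $d$ is required. Whenever $n/n_t$ is bounded by a power of $d$, a single estimator is rate-optimal on all models. This corrects the conclusion of [5] that the polynomial term in (2) is necessary.

We prove a matching lower bound in a strong form, which describes all risk bounds that can hold simultaneously across the models. It follows that

$$\inf_{\widehat\Sigma}\ \sup_{\delta\ge0}\frac{R_2(\widehat\Sigma)}{\Phi_2}\ \asymp\ 1+\frac{\log(n/n_t)\wedge n_t}{\big(n_t^{1/(2\alpha_t+1)}\wedge d\big)+\log d}. \tag{4}$$

The infimum allows estimators that know the decay rates, while our estimator attains (4) without them. The whole cost is therefore due to the unknown $\delta$.

Under the matrix $\ell_1$-norm the answer is different. The adaptive rate is

$$\Phi_1^*:=\Phi_1+(\Gamma_1\wedge\delta^2),\qquad\Gamma_1:=\langle g\rangle_{\alpha_{\min}},\qquad g(x):=\frac x{n_t}\log\Big(1+\frac n{n_tx}\Big), \tag{5}$$

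and it can be polynomially slower than $\Phi_1$. In both norms, *adaptive rate* means the best rate available to an estimator that is rate-optimal on the models with $\delta=0$.

Several of our tools are borrowed. The blockwise tridiagonal operator and the observation that nearby matrices share their decay rates come from [5]. The bandwidth rule follows Goldenshluger and Lepski [14]; see also [16]. Comparing two estimators through a linear functional that measures their distance is the method of Devroye and Lugosi [12] and Goldenshluger [13]. Our adaptive lower bounds use the constrained risk argument of Brown and Low [4]. For a scalar normal mean, a logarithmic price for doing well at one point is known [1, 2].

The new steps are the calibration of a signed threshold for the comparison, the choice of a probe of minimal bandwidth under the $\ell_1$-norm, and the matching lower bounds.

### 1.3. Organization and notation

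Section 2 constructs two pilot estimators and gives the minimax rates. Section 3 treats adaptation under the spectral norm, and Section 4 treats the matrix $\ell_1$-norm. Section 5 discusses open questions. The proofs are in the Supplementary Material below and use no result of [5].

We write $a\lesssim b$ for $a\le Cb$, and use $\gtrsim$ and $\asymp$ accordingly. Constants never depend on $n_t,n_s,d,\delta$, or on the quantities $z$ and $K$ introduced later. In Theorems 2.1, 3.1 and 4.1 they depend only on $M_t,M_s,\rho$ and the tuning constant $\lambda$. Elsewhere they may also depend on $\alpha_t$ and $\alpha_s$. We set

$$h(x):=\sqrt x+x,\qquad\gamma:=\frac{\alpha_{\min}}{\alpha_{\min}+1},\qquad\mathcal K:=\{0\}\cup\{2^j:0\le j\le\lceil\log_2d\rceil\}.$$

## 2. Optimal transfer learning

### 2.1. Pilot estimators and minimax upper bound

For $k\ge1$, the blockwise tridiagonal operator $T_k$ keeps the entries $(i,j)$ with $|\lceil i/k\rceil-\lceil j/k\rceil|\le1$ and sets the others to zero. Let $T_0:=0$. Then $T_kT_l=T_{k\wedge l}$ for $k,l\in\mathcal K$.

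To remove the means, we replace each sample by its differences $Y_i:=(X_{2i}-X_{2i-1})/\sqrt2$. These are centered and have the same covariance matrix. Fix $\lambda\ge C_B\rho^2$, where $C_B$ is the absolute constant in (A.1).

**Algorithm 1** (Pilot estimator). *Input:* differences $Y_1,\dots,Y_N$ and $q\in\{1,2\}$.

1. Compute $S:=N^{-1}\sum_iY_iY_i^\top$.
2. Put $p_0:=0$ and $p_k:=36\lambda\sqrt{w_q(k)}\,h((k+L)/N)$ for $k\ge1$.
3. Choose $\hat k\in\mathcal K$ to minimize $Q(k)+2p_k$, where
$$Q(k):=\max_{l\in\mathcal K,\ l\ge k}\big(\|T_lS-T_kS\|_q-2p_l\big)_+ .$$
4. Return $\widehat S:=T_{\hat k}S$.

Take two disjoint groups of $m:=\lfloor n_t/4\rfloor$ target differences. Let $A$ be the pilot computed from the first group. Let $S'$ be the matrix of Step 1 computed from the second group. If $n_s>n_t$, let $B$ be the pilot computed from the source differences. Otherwise put $B:=A$. In both cases $S'$ is independent of $(A,B)$.

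**Theorem 2.1** (Pilot estimators). *For $q\in\{1,2\}$,*

$$R_q(A)\lesssim r_{q,\alpha_t}(n_t),\qquad R_q(B)\lesssim r_{q,\alpha_{\max}}(n)+\delta^2 .$$

*Consequently $R_q(A)\wedge R_q(B)\lesssim\Phi_q$.*

### 2.2. Matching lower bound

**Theorem 2.2** (Minimax lower bound). *For $q\in\{1,2\}$, every estimator $\widetilde\Sigma$ satisfies $R_q(\widetilde\Sigma)\gtrsim\Phi_q$.*

The case $q=2$ is Theorem 2.2 of [5]. We give one proof for both norms, since its construction is needed again for adaptation. By these two theorems, one of the pilots is always rate-optimal. It remains to choose between them from the data.

## 3. Adaptive transfer learning

### 3.1. Probe selection estimator

The procedure of [5] estimates the disparity matrix $\Sigma^{(t)}-\Sigma^{(s)}$. This matrix may decay only at rate $\alpha_{\min}$, which accounts for (2). Choosing between $A$ and $B$ is an easier task. The pilots themselves reveal a direction in which they disagree most, and it suffices to estimate the target variance in that direction.

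**Algorithm 2** (Probe selection). *Input:* $A$, $B$, $S'$, $q$, probe vectors $u,v$, a scale $\nu\ge1$ and a level $z\in\mathbb R$.

1. Put $D:=\|A-B\|_q$ and $\tau:=\operatorname{sign}(z)\,\lambda\sqrt\nu\,h(|z|/m)$.
2. Return $A$ if $|u^\top(S'-B)v|>D/4+\tau$. Otherwise return $B$.

For $q=2$, let $u=v$ be a unit eigenvector of $A-B$ for an eigenvalue of largest modulus, and take $\nu=1$. Denote the output by $\widehat\Sigma_z$. After the second-moment matrices are formed, it requires $O(\log^2d)$ matrix norms and one eigenvector. For $z\ge0$, define

$$\Psi(z):=\Phi_2+\frac{e^{-z}}{n_t}+\Big(\frac z{n_t}\wedge\delta^2\wedge1\Big).$$

**Theorem 3.1** (Adaptive upper bound). *For all $z\ge0$, $\alpha_t,\alpha_s>0$ and $\delta\ge0$,*

$$R_2(\widehat\Sigma_z)\lesssim\Psi(z).$$

*In particular, the estimator $\widehat\Sigma^*:=\widehat\Sigma_{\log(n/n_t)}$ satisfies*

$$R_2(\widehat\Sigma^*)\lesssim\Phi_2^*\asymp\Big(n^{-\frac{2\alpha_{\max}}{2\alpha_{\max}+1}}\wedge\frac dn\Big)+\Big(\frac{\log d}n\wedge1\Big)+\Big(n_t^{-\frac{2\alpha_t}{2\alpha_t+1}}\wedge\frac d{n_t}\wedge\delta^2\Big)+\Big(\frac{\log(dn/n_t)}{n_t}\wedge\delta^2\wedge1\Big).$$

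*Both bounds remain valid under the weaker disparity condition $\|\Sigma^{(t)}-\Sigma^{(s)}\|_2\le\delta$.*

Setting the negative eigenvalues to zero gives a positive semidefinite estimator. By Weyl's inequality, this at most doubles the spectral error.

For a comparison with [5], take $\alpha_t=2$, $\alpha_s=1$, $\delta=1$, $d=n_t$ and $n_s=n_t^2$. Their adaptive bound is of order $n_t^{-2/3}$, whereas Theorem 3.1 gives the minimax rate $n_t^{-4/5}$. With $d=n_t$, the estimator $\widehat\Sigma^*$ is also rate-optimal on every other model. It remains so when $n_s$ is any other fixed power of $n_t$.

Proposition 3.1 and Theorem 3.3 of [5] assert that such performance on the first model forces a polynomial loss on another. They are stated for estimators whose maximal risk decreases in $n_s$. We do not claim exact monotonicity for $\widehat\Sigma^*$, although in this range its maximal risk is within constant factors of the nonincreasing function $\Phi_2$. Regardless of that side condition, Theorem 3.1 disproves the conclusion drawn from those statements, namely that adaptation must incur a polynomial cost in these regimes.

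### 3.2. Adaptive lower bound

A larger $z$ improves the risk when the source is useful and worsens it when the source is misleading. The next theorem shows that no procedure makes this trade-off better.

**Theorem 3.2** (Complete class up to constants). *For every estimator $\widetilde\Sigma$ there is a number $z\in[0,\log(n/n_t)]$, not depending on $(\alpha_t,\alpha_s,\delta)$, such that*

$$R_2(\widetilde\Sigma)\gtrsim\Psi(z)\gtrsim R_2(\widehat\Sigma_z)\qquad\text{for all }\alpha_t,\alpha_s>0\text{ and }\delta\ge0 .$$

**Corollary 3.3** (Exact cost of adaptation). *Fix $\alpha_t,\alpha_s>0$.*

*(i) If $R_2(\widetilde\Sigma;\alpha_t,\alpha_s,0)\le K\,r_{2,\alpha_{\max}}(n)$ for some $K\ge1$, then for every $\delta\ge0$,*

$$R_2(\widetilde\Sigma;\alpha_t,\alpha_s,\delta)\gtrsim\frac{\Phi_2^*}{1+\log K}.$$

*(ii) Relation (4) holds, and $\widehat\Sigma^*$ attains its infimum up to a constant factor.*

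Suppose that the target sample alone permits consistent estimation. Then (4) exhibits a phase transition: adaptation is free if and only if

$$\log(n/n_t)\lesssim\big(n_t^{1/(2\alpha_t+1)}\wedge d\big)+\log d .$$

The source decay rate plays no role in this condition.

## 4. Adaptation under the matrix $\ell_1$-norm

### 4.1. Estimation method and upper bound

The $\ell_1$-norm is measured by a signed sum along a column. A sum of $k$ sample covariances can have variance of order $k/n_t$, so we use the shortest adequate probe.

Compute the pilots with $q=1$. Let $\tilde k$ be the smallest positive $k\in\mathcal K$ such that

$$\|T_k(A-B)\|_1\ge\tfrac12\|A-B\|_1 .$$

Let $j$ index a column of $T_{\tilde k}(A-B)$ with the largest absolute sum. Take $v$ to be the $j$th standard basis vector and $u$ the vector of signs of that column, with $\operatorname{sign}(0)=0$. Run Algorithm 2 with

$$\nu:=3\tilde k,\qquad z:=\log\frac n{n_t\tilde k},$$

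and call the output $\widehat\Sigma^\dagger$. The level is negative for long probes, in which case the rule favors the target pilot.

**Theorem 4.1** (Adaptive upper bound). *For all $\alpha_t,\alpha_s>0$ and $\delta\ge0$, we have $R_1(\widehat\Sigma^\dagger)\lesssim\Phi_1^*$.*

### 4.2. Matching lower bound

**Theorem 4.2** (Adaptive lower bound). *Fix $\alpha_t,\alpha_s>0$ and $K\ge1$. Suppose that*

$$R_1(\widetilde\Sigma;\alpha,\alpha,0)\le K\,r_{1,\alpha}(n)\qquad\text{for all }\alpha\in[\alpha_{\min},\alpha_{\max}].$$

*Then $R_1(\widetilde\Sigma;\alpha_t,\alpha_s,\delta)\gtrsim K^{-4/\gamma}\,\Phi_1^*$ for every $\delta\ge0$.*

The estimator $\widehat\Sigma^\dagger$ meets this hypothesis with a constant $K$. Hence $\Phi_1^*$ is the exact adaptive rate, including its logarithmic factor.

To interpret it, note that

$$(\log2)\Big(\frac x{n_t}\wedge\frac n{n_t^2}\Big)\le g(x)\le\frac{x\log(1+n/n_t)}{n_t}\wedge\frac n{n_t^2}.$$

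Thus, up to a logarithmic factor, $\Gamma_1$ equals

$$n_t^{-\frac{2\alpha_{\min}}{2\alpha_{\min}+1}}\wedge\frac d{n_t}\wedge\frac n{n_t^2}.$$

For $n\ge n_t^2$ this is the polynomial term in (2). The effect that [5] calls auto-unsmoothing is therefore a real feature of the $\ell_1$-loss.

Now let $n_s\asymp n_t^{1+\kappa_1}$, $d\asymp n_t^{\kappa_2}$ and $\delta\asymp1$, with $\kappa_1,\kappa_2>0$. As powers of $n_t$, the quantities $n_t\Phi_1$ and $n_t\Gamma_1$ have exponents

$$\frac1{\alpha_t+1}\wedge2\kappa_2\qquad\text{and}\qquad\frac1{2\alpha_{\min}+1}\wedge\kappa_1\wedge\kappa_2 .$$

Hence $\Phi_1^*/\Phi_1$ grows polynomially if and only if

$$\alpha_t>2\alpha_s\qquad\text{and}\qquad\kappa_1\wedge\kappa_2>\frac1{\alpha_t+1}.$$

For example, $\alpha_t=4$, $\alpha_s=1$ and $\kappa_1=\kappa_2=1$ give $\Phi_1\asymp n_t^{-4/5}$ and $\Phi_1^*\asymp(n_t^{-1}\log n_t)^{2/3}$.

## 5. Discussions

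The cost of adaptation in this problem is governed by how well the target sample can check a proposed covariance matrix against a known competitor. Under the spectral norm, one quadratic form suffices, and the cost is at most logarithmic in $n/n_t$. Under the $\ell_1$-norm, the difference can be spread thinly along a column, and the cost can be polynomial.

Our results concern rates. The constants have not been optimized, and the procedures split the target sample and require a bound on $\rho$. Removing these requirements would be useful in practice. The corresponding questions for the Frobenius norm and for bandable precision matrices are not addressed here.

## Supplementary Material

### A. Proofs of the upper bounds

#### A.1. Preliminaries

By definition, $r_{q,\alpha}(N)$ is nonincreasing in $\alpha$ and in $N$, while $Nr_{q,\alpha}(N)$ is nondecreasing in $N$. Also

$$1/N\le1\wedge(L/N)\le r_{q,\alpha}(N)\le1 .$$

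The function $g$ is increasing, is bounded by $n/n_t^2$, and satisfies $g(cx)\le cg(x)$ for $c\ge1$. The next lemma therefore applies to both $g$ and $V_{q,N}$.

**Lemma A.1.** *Let $f$ be positive, continuous and nondecreasing on $[1,\infty)$, with $f(cx)\le c^2f(x)$ for all $c\ge1$.*

*(a) Some integer $1\le k\le d/2$ satisfies $f(k)\wedge k^{-2\alpha}\ge\langle f\rangle_\alpha/9$.*

*(b) If $\langle f\rangle_\alpha<1$, some positive $k\in\mathcal K$ satisfies $f(k)+k^{-2\alpha}\mathbf 1(k<d)\le8\langle f\rangle_\alpha$.*

*(c) If $c,x\ge1$ and $f(x)\le x^{-2\alpha}/c$, then $\langle f\rangle_\alpha\le c^{-\alpha/(\alpha+1)}x^{-2\alpha}$.*

*(d) If $\langle f\rangle_\alpha<1$ and $c\ge1$, then $\langle f/c\rangle_\alpha\le c^{-\alpha/(\alpha+1)}\langle f\rangle_\alpha$.*

*Proof.* (a) Let $x$ attain the maximum defining $\langle f\rangle_\alpha$. Take $k=\lfloor x\rfloor\wedge\lfloor d/2\rfloor$, which lies in $[x/3,x]$.

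(b) Take the smallest positive $k\in\mathcal K$ with $f(k)\ge k^{-2\alpha}$ or $k\ge d$. Since $f(1)<1$, we have $k\ge2$. Minimality gives $f(k/2)\le\langle f\rangle_\alpha$. The sum in (b) is at most $2f(k)\le8f(k/2)$.

(c) For every $y\ge1$ we have $\langle f\rangle_\alpha\le f(y)\vee y^{-2\alpha}$. Take $y=c^{1/(2\alpha+2)}x$.

(d) If $f(d)\le d^{-2\alpha}$, then $\langle f/c\rangle_\alpha=\langle f\rangle_\alpha/c$. Otherwise $\langle f\rangle_\alpha=f(x)=x^{-2\alpha}$ for some $x\in[1,d]$, and (c) applies to $f/c$. ∎

We use two standard facts from Vershynin [17, Sections 2.7, 2.8, 4.2 and 4.4]. The first is Bernstein's inequality for products of sub-Gaussian variables. Let $S$ be formed from $N$ differences with covariance matrix $\Sigma$. There is an absolute constant $C_B$ such that, for $\lambda\ge C_B\rho^2$, fixed vectors $u,v$ and $x\ge0$,

$$\mathbb P\big(|u^\top(S-\Sigma)v|>\lambda\|u\|_2\|v\|_2\,h(x/N)\big)\le2e^{-x}. \tag{A.1}$$

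The second is that the unit sphere in dimension at most $k$ has a $1/4$-net of at most $9^k$ points, and that $\|E\|_2\le2\max|u^\top Ev|$ with $u,v$ ranging over such nets.

#### A.2. The pilot estimators

For a run of Algorithm 1 on differences with covariance matrix $\Sigma$, define

$$\zeta:=\max_{k\in\mathcal K}\big(\|T_k(S-\Sigma)\|_q-p_k\big)_+,\qquad\beta_k=\beta_k(\Sigma):=\max_{l\in\mathcal K,\ l\ge k}\|\Sigma-T_l\Sigma\|_q .$$

**Lemma A.2.** $\mathbb E\zeta^2\lesssim1/N$.

*Proof.* Fix $k\ge1$. For any matrix $E$, the matrix $T_kE$ has three block diagonals. They contain at most $3d$ blocks $E_{ab}$, each with at most $k$ rows and columns. Hence

$$\|T_kE\|_q\le3\sqrt{w_q(k)}\,\max_{|a-b|\le1}\|E_{ab}\|_2 . \tag{A.2}$$

Apply (A.1) with $x=6(k+L)+y$ to every block and every pair of net points. We have $6d\cdot81^ke^{-6(k+L)}\le e^{-k}$, and $h$ is subadditive. Therefore, for $y\ge0$,

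$$\mathbb P\Big(\|T_k(S-\Sigma)\|_q>p_k+6\lambda\sqrt{w_q(k)}\,h(y/N)\Big)\le e^{-k-y}.$$

Since $h(y/N)\le h(y)/\sqrt N$, integration gives $\mathbb E(\|T_k(S-\Sigma)\|_q-p_k)_+^2\lesssim ke^{-k}/N$. Sum over $k$. ∎

**Lemma A.3.** *For every $k\in\mathcal K$,*

$$\|\widehat S-\Sigma\|_q\le5(\beta_k+p_k+\zeta),\qquad p_{\hat k}\le\beta_k+p_k+\zeta .$$

*If $q=1$, then also*

$$\|\widehat S-T_k\widehat S\|_1\le10(\beta_k+\zeta). \tag{A.3}$$

*Proof.* For $l\ge k$, the triangle inequality gives $\|T_lS-T_kS\|_q\le2\beta_k+2p_l+2\zeta$. Thus $Q(k)\le2(\beta_k+\zeta)$, and

$$Q(\hat k)+2p_{\hat k}\le Q(k)+2p_k\le2(\beta_k+p_k+\zeta).$$

This bounds $p_{\hat k}$. It also gives

$$\|\widehat S-T_kS\|_q\le Q(k\wedge\hat k)+2p_{k\vee\hat k}\le4(\beta_k+p_k+\zeta).$$

Adding $\|T_kS-\Sigma\|_q\le\beta_k+p_k+\zeta$ proves the first claim.

The left side of (A.3) vanishes if $\hat k\le k$. If $\hat k>k$ and $q=1$, then $p_{\hat k}\ge\sqrt2\,p_k$. The inequality $2p_{\hat k}\le Q(k)+2p_k$ then forces $p_{\hat k}\le2Q(k)$. Since $T_k\widehat S=T_kS$, the left side of (A.3) is at most $Q(k)+2p_{\hat k}\le5Q(k)$. ∎

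*Proof of Theorem 2.1.* Let $M:=M_t\vee M_s$. Let $\Sigma$ be either covariance matrix, and let $\alpha$ be its decay rate.

For $k\ge1$, the operator $T_k$ removes only entries with $|i-j|>k$, and it removes none if $k\ge d$. Also $\|E\|_2\le\|E\|_1$ for symmetric $E$, and the entries of $\Sigma$ are bounded by $\rho^2$. Thus

$$\beta_0\le\|\Sigma\|_1\le3\rho^2+M,\qquad\beta_k\le Mk^{-\alpha}\mathbf 1(k<d)\quad(k\ge1). \tag{A.4}$$

Next, $\|E-T_lE\|_q\le4\|E\|_q$ for every $E$. This is immediate for $q=1$ and follows from (A.2) for $q=2$. Taking $E=\Sigma^{(t)}-\Sigma^{(s)}$ shows that both covariance matrices satisfy

$$\beta_k\le Mk^{-\alpha_{\max}}\mathbf 1(k<d)+4\delta\qquad(k\ge1). \tag{A.5}$$

Use Lemma A.3 once with (A.4) and once with (A.5). If the relevant rate equals one, take $k=0$. Otherwise take $k$ from Lemma A.1(b). In that case $V_{q,N}(k)\le8$, so $p_k^2\lesssim V_{q,N}(k)$. Together with Lemma A.2, this gives

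$$\mathbb E\|\widehat S-\Sigma\|_q^2+\mathbb Ep_{\hat k}^2\lesssim r_{q,\alpha}(N)\wedge\big(r_{q,\alpha_{\max}}(N)+\delta^2\big). \tag{A.6}$$

The pilot $A$ uses $N\ge n_t/8$ differences. The pilot $B$ uses $N\ge n/16$ differences, whose covariance matrix is within $\delta$ of $\Sigma^{(t)}$. This proves the two risk bounds. The last assertion follows from

$$x\wedge(y+\delta^2)\le y+(x\wedge\delta^2)\qquad(x,y\ge0). \tag{A.7}$$

∎

This proof uses the disparity condition only through $\|\Sigma^{(t)}-\Sigma^{(s)}\|_q\le\delta$. By (A.4) and (A.6), we also have $\mathbb ED^2\lesssim1$.

#### A.3. The selection step

**Lemma A.4.** *Let $u,v,\nu\ge1$ and $z$ be functions of $(A,B)$ such that*

$$\|u\|_2^2\|v\|_2^2\le\nu,\qquad|u^\top Ev|\le\|E\|_q\ \text{ for all }E,\qquad|u^\top(A-B)v|\ge D/2 .$$

*Put $a:=\|A-\Sigma^{(t)}\|_q$, $b:=\|B-\Sigma^{(t)}\|_q$ and $G:=\nu\log(1+e^z)/n_t$. The output $\widehat\Sigma$ of Algorithm 2 satisfies*

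$$\mathbb E\big[\|\widehat\Sigma-\Sigma^{(t)}\|_q^2\mid A,B\big]\lesssim b^2+\frac{\nu e^{-z}}{n_t}, \tag{A.8}$$

$$\mathbb E\big[\|\widehat\Sigma-\Sigma^{(t)}\|_q^2\mid A,B\big]\lesssim a^2+\big\{D^2\wedge(G+G^2)\big\}. \tag{A.9}$$

*Proof.* Condition on $(A,B)$ and put $\xi:=u^\top(S'-\Sigma^{(t)})v$.

If $A$ is returned, then $D/4+\tau<b+|\xi|$, and the error is $a\le b+D$. Hence, whichever matrix is returned,

$$\|\widehat\Sigma-\Sigma^{(t)}\|_q\le5b+4(|\xi|-\tau)_+ . \tag{A.10}$$

If $B$ is returned, then

$$D/2\le|u^\top(A-S')v|+|u^\top(S'-B)v|\le a+|\xi|+D/4+\tau,$$

and the error is $b\le a+D$. Hence, whichever matrix is returned,

$$\|\widehat\Sigma-\Sigma^{(t)}\|_q\le5a+\big\{D\wedge4(|\xi|+\tau)_+\big\}. \tag{A.11}$$

By (A.1), $\mathbb E\xi^2\lesssim\nu/n_t$, and $\mathbb P(|\xi|>|\tau|+\lambda\sqrt\nu\,h(y/m))\le2e^{-|z|-y}$ for $y\ge0$. It follows that

$$\mathbb E(|\xi|-|\tau|)_+^2\lesssim\frac{\nu e^{-|z|}}{n_t},\qquad\mathbb E(|\xi|+|\tau|)^2\lesssim\nu\Big(\frac{1+|z|}{n_t}+\frac{z^2}{n_t^2}\Big).$$

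If $z\ge0$, use the first bound in (A.10) and the second in (A.11). The second is $\lesssim G+G^2$ because $1+z\lesssim\log(1+e^z)$ and $\nu\ge1$.

If $z<0$, use the second bound in (A.10) and the first in (A.11). The second is $\lesssim\nu e^{-z}/n_t$, and the first is $\lesssim G$ because $e^z\le2\log(1+e^z)$. ∎

*Proof of Theorem 3.1.* The eigenvector probe satisfies the conditions of Lemma A.4 with $\nu=1$, and $G\le(1+z)/n_t$ is nonrandom. Since $\mathbb ED^2\lesssim1$, we have $\mathbb E\{D^2\wedge(G+G^2)\}\lesssim1\wedge G$. Theorem 2.1 now gives

$$R_2(\widehat\Sigma_z)\lesssim\Big(r_{2,\alpha_{\max}}(n)+\frac{e^{-z}}{n_t}+\delta^2\Big)\wedge\Big(r_{2,\alpha_t}(n_t)+\Big(\frac z{n_t}\wedge1\Big)\Big).$$

By (A.7), the right side is at most $\Psi(z)$. For $z=\log(n/n_t)$ we have $e^{-z}/n_t=1/n\le\Phi_2$, so $\Psi(z)\le2\Phi_2^*$. Only the spectral norm of the disparity was used. ∎

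*Proof of Theorem 4.1.* If $n_s\le n_t$, the output is $A=B$ and Theorem 2.1 applies. Assume $n_s>n_t$.

The vector $u$ has at most $3\tilde k$ nonzero entries, each equal to $\pm1$. Moreover, $u^\top(A-B)v=\|T_{\tilde k}(A-B)\|_1\ge D/2$. Thus Lemma A.4 applies, with

$$\nu e^{-z}/n_t=3\tilde k^2/n,\qquad G=3g(\tilde k).$$

Use the subscripts $A$ and $B$ for quantities belonging to the two pilots. We have $\tilde k\le1\vee\hat k_A\vee\hat k_B$. Since $k^2/N\lesssim p_k^2$ when $q=1$, (A.6) gives

$$\frac{\mathbb E\tilde k^2}n\lesssim\frac1n+\frac{n_t}n\,r_{1,\alpha_{\max}}(n_t)+r_{1,\alpha_{\max}}(n)+\delta^2\lesssim r_{1,\alpha_{\max}}(n)+\delta^2 .$$

Hence (A.8) yields $R_1(\widehat\Sigma^\dagger)\lesssim r_{1,\alpha_{\max}}(n)+\delta^2$.

We next show that

$$\mathbb E\{D^2\wedge(G+G^2)\}\lesssim\Gamma_1+1/n_t . \tag{A.12}$$

If $\Gamma_1=1$, this follows from $\mathbb ED^2\lesssim1$. Otherwise take $k$ from Lemma A.1(b), applied to $g$ and $\alpha_{\min}$. On $\{\tilde k\le k\}$ we have $G\le24\Gamma_1\le24$, so $G+G^2\lesssim\Gamma_1$. On $\{\tilde k>k\}$, the minimality of $\tilde k$ and (A.3) give

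$$D\le2\|(A-B)-T_k(A-B)\|_1\le20\big\{\beta_k(\Sigma^{(t)})+\beta_k(\Sigma^{(s)})+\zeta_A+\zeta_B\big\}.$$

By (A.4) and Lemma A.2, the right side has second moment $\lesssim\Gamma_1+1/n_t$. This proves (A.12).

Now (A.9) gives $R_1(\widehat\Sigma^\dagger)\lesssim r_{1,\alpha_t}(n_t)+\Gamma_1$. Combine the two risk bounds using (A.7). ∎

### B. Proofs of the lower bounds

#### B.1. A Gaussian family

Write $\chi(P_1,P_0):=\int(dP_1/dP_0)^2\,dP_0$. Suppose that $P_i$ has target covariance matrix $\Sigma^{(t)}_i$, and that an estimator has risk $\mathcal R_i$ under $P_i$, for $i=0,1$. The triangle inequality and the Cauchy–Schwarz inequality give the following form of the constrained risk inequality [4]:

$$\|\Sigma^{(t)}_1-\Sigma^{(t)}_0\|_q\le\sqrt{\mathcal R_1}+\sqrt{\chi(P_1,P_0)\,\mathcal R_0}. \tag{B.1}$$

Fix $q$ and an integer $1\le k\le d/2$. Choose $\lfloor d/(2k)\rfloor$ disjoint intervals of $2k$ consecutive coordinates. For one such interval, let $\iota$ be the indicator vector of its first $k/w_q(k)$ coordinates. Let $\omega$ have entries $\pm1$ on its last $k$ coordinates and zero elsewhere. We call

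$$H:=(\iota\omega^\top+\omega\iota^\top)/k$$

a *$k$-perturbation*. It satisfies $\|H\|_1=\|H\|_q=1$ and $\|H\|_F^2=2/w_q(k)$. For $0\le\epsilon\le1$, put

$$\sigma^2:=\frac{\rho^2}4,\qquad c_0:=1\wedge\frac{M_t\wedge M_s}{2^{\alpha_{\max}}}\wedge\frac{\sigma^2\sqrt\gamma}{18},\qquad\Sigma_0:=\sigma^2I_d,\qquad\Sigma_H:=\Sigma_0+c_0\epsilon H .$$

All laws below are centered Gaussian. The matrix $\Sigma_0$ belongs to every bandable class.

**Lemma B.1.** *(a) The laws $\mathcal N(0,\Sigma_0)$ and $\mathcal N(0,\Sigma_H)$ satisfy the sub-Gaussian condition, and $\|\Sigma_H-\Sigma_0\|_1\le\epsilon$.*

*(b) If $0<\alpha\le\alpha_{\max}$ and $\epsilon\le k^{-\alpha}$, then $\Sigma_H\in\mathcal B_\alpha(M_t\wedge M_s)$.*

*(c) For the $N$-fold products of these two laws, taken in either order,*

$$\chi\le\exp\Big(\frac{\gamma N\epsilon^2}{80\,w_q(k)}\Big).$$

*Proof.* (a) All eigenvalues lie in $[3\sigma^2/4,5\sigma^2/4]$. A centered normal variable of variance at most $3\rho^2/8$ satisfies the sub-Gaussian condition. The norm bound follows from $c_0\le1$.

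(b) The entries of $H$ vanish for $|i-j|\ge2k$. Also $c_0\epsilon\le(M_t\wedge M_s)(2k)^{-\alpha}$.

(c) For one observation, direct integration gives $\chi=\prod_i(1-\mu_i^2)^{-1/2}$. Here $1+\mu_i$ are the eigenvalues of one covariance matrix relative to the other. Let $x_i$ be the eigenvalues of $c_0\epsilon H/\sigma^2$, so that $|x_i|\le1/18$. According to the order, $\mu_i=x_i$ or $\mu_i=-x_i/(1+x_i)$. Hence

$$\log\chi\le\sum_i\mu_i^2\le2\sum_ix_i^2=\frac{4c_0^2\epsilon^2}{\sigma^4w_q(k)}\le\frac{\gamma\epsilon^2}{80\,w_q(k)}.$$

Finally, $\chi$ is multiplicative over independent observations. ∎

#### B.2. The minimax lower bound

*Proof of Theorem 2.2.* Take a maximal subset of $\{\pm1\}^k$ with pairwise Hamming distances at least $k/4$. By Hoeffding's inequality, it has at least $e^{k/8}$ elements. Using it on every interval gives $k$-perturbations $H_1,\dots,H_J$ with

$$J\ge2\vee\big(e^{k/8}\lfloor d/(2k)\rfloor\big),\qquad\|H_i-H_j\|_q\ge1/2\quad(i\ne j).$$

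Since $d\le4k\lfloor d/(2k)\rfloor$, we have $k+L\le5k+\log\lfloor d/(2k)\rfloor\le40\log J$.

Let $P_0$ give all observations the covariance matrix $\Sigma_0$. Let $P_j$ change it to $\Sigma_{H_j}$ for a fixed set of $N$ observations that includes the target sample. If $\epsilon^2\le V_{q,N}(k)\wedge1$, Lemma B.1(c) gives $\chi(P_j,P_0)\le\sqrt J$. For any test $\phi$ with values in $\{1,\dots,J\}$,

$$\frac1J\sum_jP_j(\phi=j)\le\frac1J\sum_j\sqrt{\sqrt J\,P_0(\phi=j)}\le J^{-1/4}\le2^{-1/4}.$$

Apply this to the test that picks the $\Sigma_{H_j}$ nearest to $\widetilde\Sigma$. Under some $P_j$, the risk is at least $(1-2^{-1/4})(c_0\epsilon/4)^2$.

We use this bound twice, each time choosing $k$ by Lemma A.1(a). First perturb both samples, with $N=n$ and $\epsilon^2=V_{q,n}(k)\wedge k^{-2\alpha_{\max}}$. Then perturb only the target, with $N=n_t$ and $\epsilon^2=V_{q,n_t}(k)\wedge k^{-2\alpha_t}\wedge\delta^2$. By Lemma B.1, all these laws lie in $\mathcal P_{\alpha_t,\alpha_s,\delta}$. The two choices give the two terms of (1). ∎

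#### B.3. Adaptation under the spectral norm

*Proof of Theorem 3.2.* Let $P_0$ give all observations the covariance matrix $\Sigma_0$. This law belongs to every model. Let $\mathcal R_0$ be the risk of $\widetilde\Sigma$ under $P_0$, and define

$$z:=\Big(\log\frac1{n_t\mathcal R_0}\Big)_+\wedge\log\frac n{n_t}.$$

This number does not depend on $(\alpha_t,\alpha_s,\delta)$, and $e^{-z}/n_t\le\mathcal R_0\vee n^{-1}$. By Theorem 2.2, the first two terms of $\Psi(z)$ are therefore $\lesssim R_2(\widetilde\Sigma)$.

It remains to treat $\epsilon^2:=(z/n_t)\wedge\delta^2\wedge1$. If $\epsilon^2\le4/(c_0^2n_t)$, then $\epsilon^2\lesssim n_t^{-1}\wedge\delta^2\le\Phi_2$, and Theorem 2.2 applies again.

Otherwise $z>0$, so $\mathcal R_0\le e^{-z}/n_t$. Let $P_1$ change only the target covariance matrix to $\Sigma_H$, where $H$ is a $1$-perturbation. By Lemma B.1, $P_1\in\mathcal P_{\alpha_t,\alpha_s,\delta}$ and $\chi(P_1,P_0)\le e^z$. Thus

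$$\chi(P_1,P_0)\,\mathcal R_0\le1/n_t<c_0^2\epsilon^2/4 .$$

Inequality (B.1) gives $R_2(\widetilde\Sigma)\ge c_0^2\epsilon^2/4$. This proves $R_2(\widetilde\Sigma)\gtrsim\Psi(z)$. The other inequality is Theorem 3.1. ∎

*Proof of Corollary 3.3.* Put $r:=r_{2,\alpha_t}(n_t)$. We first show that the hypothesis of (i) implies

$$\Phi_2^*\lesssim R_2(\widetilde\Sigma)+(1+\log K)\Phi_2\qquad\text{for all }\delta\ge0. \tag{B.2}$$

If $r=1$, then $\Phi_2^*\le2\Phi_2$. Suppose $r<1$, and take $z$ from Theorem 3.2. That theorem at $\delta=0$ and Lemma A.1(d) give

$$e^{-z}/n_t\lesssim K\,r_{2,\alpha_{\max}}(n)\le K(n_t/n)^\gamma r .$$

Taking logarithms and using $n_tr\ge1$, we obtain $\log(n/n_t)\lesssim z+(1+\log K)\,n_tr$. Hence

$$\Gamma_2\wedge\delta^2\lesssim\Big(\frac z{n_t}\wedge\delta^2\wedge1\Big)+(1+\log K)(r\wedge\delta^2).$$

Theorem 3.2 now yields (B.2). Part (i) follows from (B.2) and Theorem 2.2.

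For (ii), note that the right side of (4) is of order $1+\Gamma_2/r$. The upper bound follows from Theorem 3.1 and the inequality $\Gamma_2\wedge\delta^2\le(1\vee(\Gamma_2/r))(r\wedge\delta^2)$.

For the lower bound, put $K:=1\vee\sup_\delta R_2(\widetilde\Sigma)/\Phi_2$, which we may assume is finite. By Theorem 2.2, $K$ has the same order as the supremum. Since $\Phi_2\le2r$, applying (B.2) at $\delta=1$ gives $\Gamma_2\lesssim Kr$. Therefore $K\gtrsim1+\Gamma_2/r$. ∎

#### B.4. Adaptation under the matrix $\ell_1$-norm

*Proof of Theorem 4.2.* Put

$$\eta:=\frac1{72}\Big(\frac{c_0^2}{4K}\Big)^{2/\gamma},\qquad\epsilon^2:=\eta\,(\Gamma_1\wedge\delta^2).$$

By Theorem 2.2, it suffices to prove $R_1(\widetilde\Sigma)\gtrsim\eta\epsilon^2$, and we may assume $\Phi_1<\eta\epsilon^2$. Since $\epsilon\le\delta\wedge1$, this assumption implies

$$r_{1,\alpha_{\max}}(n_t)\le r_{1,\alpha_t}(n_t)<\eta\epsilon^2<1,\qquad L/n_t<\epsilon^2 . \tag{B.3}$$

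*Step 1: the two laws.* Let $k$ be the smallest positive integer with $g(k)\ge\epsilon^2$. By Lemma A.1(a) and $\eta\le1/9$, it exists and satisfies $k\le d/2$ and $\epsilon\le k^{-\alpha_{\min}}$. Let $\alpha$ be the largest number in $[\alpha_{\min},\alpha_{\max}]$ with $\epsilon\le k^{-\alpha}$. Fix a $k$-perturbation $H$, and define $P_1$ by

$$(\Sigma^{(t)},\Sigma^{(s)})=\begin{cases}(\Sigma_0,\Sigma_H)&\text{if }\alpha_s\le\alpha_t,\\(\Sigma_H,\Sigma_0)&\text{if }\alpha_s>\alpha_t.\end{cases}$$

Obtain $P_0$ from $P_1$ by setting the target covariance matrix equal to the source covariance matrix. By Lemma B.1, $P_1\in\mathcal P_{\alpha_t,\alpha_s,\delta}$ and $P_0\in\mathcal P_{\alpha,\alpha,0}$.

The two laws differ only in the target sample. Put $\theta:=n/(n_tk)$. Since $\epsilon^2\le g(k)$, Lemma B.1(c) gives

$$\chi:=\chi(P_1,P_0)\le(1+\theta)^{\gamma/2}.$$

*Step 2: the risk allowed under $P_0$.* We claim that

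$$\chi\,r_{1,\alpha}(n)\le(72\eta)^{\gamma/2}\epsilon^2 . \tag{B.4}$$

Suppose first that $\alpha=\alpha_{\max}$. By (B.3) and Lemma A.1(d),

$$\chi\,r_{1,\alpha}(n)\le(2n/n_t)^{\gamma/2}(n_t/n)^\gamma\,\eta\epsilon^2\le2\eta\epsilon^2 ,$$

which implies (B.4).

Suppose next that $\alpha<\alpha_{\max}$. Then $k\ge2$ and $\epsilon=k^{-\alpha}$. The inequality $\log(1+\theta)\ge\theta/(1+\theta)$ and the minimality of $k$ give

$$\frac n{n_t^2(1+\theta)}\le g(k)\le2g(k-1)<2\epsilon^2\le\frac{2\eta n}{n_t^2}.$$

Hence $\theta\ge1/(4\eta)>3$, and so $k/n_t\le g(k)<2\epsilon^2$. Together with (B.3), this yields

$$V_{1,n}(k)=\frac{k+L}{\theta n_t}\le\frac3\theta\,\epsilon^2=\frac3\theta\,k^{-2\alpha}.$$

Lemma A.1(c) gives $r_{1,\alpha}(n)\le(3/\theta)^\gamma\epsilon^2$. Therefore $\chi\,r_{1,\alpha}(n)\le(18/\theta)^{\gamma/2}\epsilon^2$, which proves (B.4).

*Step 3: conclusion.* By hypothesis, the risk under $P_0$ satisfies $\mathcal R_0\le Kr_{1,\alpha}(n)$. By (B.4) and the choice of $\eta$, we have $\chi\mathcal R_0\le c_0^2\epsilon^2/4$. The two target covariance matrices are at $\ell_1$-distance $c_0\epsilon$. Inequality (B.1) therefore gives $R_1(\widetilde\Sigma)\ge c_0^2\epsilon^2/4$. ∎

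## References

[1] Armstrong, T. B., Kline, P. and Sun, L. (2023). Adapting to misspecification. arXiv:2305.14265.

[2] Bickel, P. J. (1983). Minimax estimation of the mean of a normal distribution subject to doing well at a point. In *Recent Advances in Statistics* 511–528. Academic Press.

[3] Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. *Ann. Statist.* **36** 199–227.

[4] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

[5] Cai, T. T. and Kim, D. Transfer learning for covariance matrix estimation: Optimality and adaptivity. Manuscript submitted to *Ann. Statist.*

[6] Cai, T. T. and Pu, H. (2024). Transfer learning for nonparametric regression: Non-asymptotic minimax analysis and adaptive procedure. arXiv:2401.12272.

[7] Cai, T. T. and Wei, H. (2021). Transfer learning for nonparametric classification: Minimax rate and adaptive classifier. *Ann. Statist.* **49** 100–128.

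[8] Cai, T. T. and Yuan, M. (2012). Adaptive covariance matrix estimation through block thresholding. *Ann. Statist.* **40** 2014–2042.

[9] Cai, T. T., Zhang, C.-H. and Zhou, H. H. (2010). Optimal rates of convergence for covariance matrix estimation. *Ann. Statist.* **38** 2118–2144.

[10] Cai, T. T. and Zhou, H. H. (2012). Minimax estimation of large covariance matrices under $\ell_1$-norm. *Statist. Sinica* **22** 1319–1378.

[11] Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.

[12] Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*. Springer.

[13] Goldenshluger, A. (2009). A universal procedure for aggregating estimators. *Ann. Statist.* **37** 542–568.

[14] Goldenshluger, A. and Lepski, O. (2011). Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39** 1608–1632.

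[15] Huang, H.-H., Ing, C.-K. and Tsay, R. S. (2026). Adaptive banding and tapering estimation for high-dimensional covariance matrices under operator norm. arXiv:2612.19313.

[16] Sun, H.-X., Chen, S. X. and Qiu, Y. (2026). Localization estimator for high dimensional tensor covariance matrices. arXiv:2601.06989.

[17] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[18] Zhao, B., Ma, C. and Kolar, M. (2024). Trans-Glasso: A transfer learning approach to precision matrix estimation. arXiv:2411.15624.
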